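\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\damp}{\bar\epsilon_{\rm A}}
\allowdisplaybreaks

\title{On the Optimal Sample Complexity of Stochastic Adam for Physics-Informed Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adam is the default optimizer for physics-informed neural networks (PINNs). Yet its known guarantees concern only fixed collocation points and are no better than those of stochastic gradient descent (SGD). We prove that Adam can solve an elliptic boundary value problem from an optimal number of collocation points, on a network where SGD cannot. We consider an operator of order $p$ on a bounded domain in $\R^d$, and a two-layer cosine network of polynomial width whose initial frequencies have density proportional to $|w|^{-\gamma}$ up to a bandwidth $K$. With arbitrarily small damping and a warm-up, Adam reaches population loss $O(\varepsilon)$ from $O(K^{d+(p-\gamma)_+}/\varepsilon)$ points. For $\gamma=p$, a constant stepsize suffices to reach any fixed solution error from $O(K^d)$ points, and no method can improve this order. By contrast, SGD with any stepsize schedule that keeps the loss bounded needs $\Omega(K^{d+2p-\gamma})$ points with fixed momentum, and $\Omega(K^{d+p-\gamma/2})$ points however the momentum is tuned. Adam thus halves the effective order of the PINN loss. For the planar Poisson equation with equally many neurons per octave, Adam needs $K^2$ points, while SGD needs at least $K^4$, or $K^3$ with tuned momentum.
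\end{abstract}

\section{Introduction}

Physics-informed neural networks (PINNs)~\cite{raissi} are usually trained with Adam~\cite{adam} rather than SGD. Their loss is ill conditioned, because its Hessian contains the square of the differential operator~\cite{deryck,rathore}. The effect is especially strong for the multiscale and Fourier-feature networks used for oscillatory solutions~\cite{mscale,wwp}. Under gradient flow, such a network learns each frequency at a rate given by the squared symbol of the operator times the density of the initial weights~\cite{molina}. It is natural to ask how much of this ill conditioning Adam removes.

Kernel-regime analyses have proved convergence of the empirical PINN loss for gradient descent~\cite{ggn}, for SGD~\cite{jinwu}, and, in recent work of Gao~\cite{gao}, for minibatch Adam. Gao's theorems are our starting point. They require so much damping that the preconditioner is a multiple of the identity up to a constant factor, and their rates are at best those of SGD. They also concern fixed collocation points and depend on the least eigenvalue of a Gram matrix. Two questions are left open in~\cite{gao}: whether the trained network approaches the solution of the PDE, and when Adam is faster than SGD. Convergence to the solution is known for gradient flow at infinite width~\cite{jsc}, but that result does not count samples.

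The idea that Adam preconditions by the inverse square root of a diagonal curvature matrix goes back to~\cite{adam}. It underlies recent risk curves and scaling laws for signSGD in linear regression, which are extended to Adam heuristically~\cite{xiao,kim,fsl}. For PINNs, Park, Kim and Hong~\cite{park} take this form of the preconditioner as a model. They deduce that the top kernel eigenvalue grows linearly, rather than quadratically, in a coupling parameter. Zheng and Song~\cite{zheng} describe how full-batch Adam divides its updates among the loss terms. To our knowledge, no earlier work proves an optimal sample complexity for Adam as a PDE solver, or separates it from SGD in this respect.

We answer both questions for linear elliptic equations with variable coefficients on bounded domains, using the usual boundary penalty and fresh collocation points. Our contributions are the following.
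\begin{enumerate}
\item For the frequency density $|w|^{-p}$, we prove that Adam with a constant stepsize makes both the PDE residual and the solution error small from $O(K^d)$ points. This order is optimal among all methods. The damping may be arbitrarily small, and no spectral gap is assumed.
\item For a range of densities $|w|^{-\gamma}$, we prove that Adam with a warm-up reaches population loss $O(\varepsilon)$ from $O(K^{d+(p-\gamma)_+}/\varepsilon)$ points.
\item We prove that SGD on the same network needs $\Omega(K^{d+2p-\gamma})$ points with fixed momentum and $\Omega(K^{d+p-\gamma/2})$ points with arbitrary momentum, unless its loss becomes large. The bound holds in probability, for every deterministic schedule, every batch size, and every solution with a nonzero source term.
\end{enumerate}

\noindent\textbf{Notation.}
We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on the boundary value problem, the penalty, $\gamma$, and the quantities declared fixed in a theorem. They never depend on $k$, $K$, $T$ or $m$. Lebesgue norms on $\Omega$ and $\partial\Omega$ refer to the uniform probability measures. Products, roots and inequalities of vectors are coordinatewise, and $a_+=\max\{a,0\}$.

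\section{Convergence Analysis of Adam for Multiscale PINNs}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain and let $p\ge2$ be even. Consider
\[
\cL u=f\quad\text{in }\Omega,\qquad \cB u=\varphi\quad\text{on }\partial\Omega,
\]
where $\cL=\sum_{|j|=p}q_j(x)\partial^j$ and $\cB u=(\partial^ju)_{|j|<p/2}$. The coefficients are smooth on $\overline\Omega$, and $q(x,w):=\sum_jq_j(x)w^j\gtrsim|w|^p$. We denote the solution by $u^*$. Given a penalty $\alpha_{\rm BC}>0$, put $\cA u=(\cL u,\sqrt{\alpha_{\rm BC}}\,\cB u)$, an element of $\cH=L^2(\Omega)\times L^2(\partial\Omega)$. The trace theorem gives $\|\cA u\|\lesssim\|u\|_{H^p(\Omega)}$. To pass from residuals to solution errors, we assume that for some $s_0>0$,
\begin{equation}\label{eq:stab}
\|u\|_{H^{s_0}(\Omega)}\lesssim\|\cA u\|\qquad\text{for all }u\in H^p(\Omega).
\end{equation}
For the Poisson equation on a smooth domain, this holds with $s_0=1/2$~\cite{mz}.

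Fix $c_0>0$. For $k\ge1$, we consider solutions in the class
\[
\cU(k)=\bigl\{u^*:\ \|u^*\|_{H^p(\Omega)}\le1,\ \ \|u^*\|_{H^{p+1}(\Omega)}\le k,\ \ \|\cL u^*\|_{L^1}\ge c_0\bigr\}.
\]
The first condition is a normalization. The second allows oscillations up to frequency about $k$, and the third excludes a vanishing source.

The network and the population loss are
\[
u_\theta(x)=\frac1{\sqrt m}\sum_{r=1}^ma_r\cos(w_r\cdot x+\psi_r),\qquad
L(\theta)=\frac12\|\cA(u_\theta-u^*)\|^2 .
\]
All the parameters $(a_r,w_r,\psi_r)$ are trained. Initially $a_r=0$, the phases are uniform on $[0,2\pi]$, and the frequencies have density
\[
\mu(w)=Z^{-1}|w|^{-\gamma}\,\mathbf 1\{K_0\le|w|\le K\},\qquad 0\le\gamma<\min\{2p,\,d+p\},
\]
all independently. Here $Z$ normalizes $\mu$, $K_0=\max\{2,4\pi/r_\Omega\}$ with $r_\Omega$ the inradius of $\Omega$, and $K\ge2K_0$. The choice $\gamma=0$ gives uniform frequencies, $\gamma=d-1$ gives uniform magnitudes $|w|$, and $\gamma=d$ gives equally many neurons per octave.

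At iteration $t$ we draw $b$ interior points and $b$ boundary points, uniformly and independently. Let $\widehat L_t$ be the loss averaged over these points. Starting from $s_{-1}=v_{-1}=0$, Adam computes
\begin{equation}\label{eq:adam}
\begin{gathered}
s_t=\beta_1s_{t-1}+(1-\beta_1)\nabla\widehat L_t(\theta_t),\qquad
v_t=\beta_2v_{t-1}+(1-\beta_2)\nabla\widehat L_t(\theta_t)^2,\\
\widehat s_t=\frac{s_t}{1-\beta_1^{t+1}},\qquad
\widehat v_t=\frac{v_t}{1-\beta_2^{t+1}},\qquad
\theta_{t+1}=\theta_t-\frac{\bar\eta_t}{\sqrt m}\,
\frac{\widehat s_t}{\sqrt{\widehat v_t}+\damp/\sqrt m}.
\end{gathered}
\end{equation}
A run of $T$ iterations uses $2bT$ points. We assume that
\begin{equation}\label{eq:par}
0<1-\beta_2\le\frac1T,\qquad 0<\damp\le1,\qquad (KT)^{C_{\rm w}}\le m\le\exp(T^{1/4}),
\end{equation}
where $C_{\rm w}$ is a sufficiently large constant depending only on $d$ and $p$. The upper bound on $m$ serves only for a union bound over neurons.

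\subsection{Convergence with a Constant Stepsize}

We begin with $\gamma=p$. For the Poisson equation, this means equally many neurons per octave in two dimensions, and uniform magnitudes in three.

\begin{theorem}[Constant stepsize]\label{thm:const}
Let $\gamma=p$. Fix $c_0>0$, $b\ge1$, $\beta_1\in[0,1)$ and $\varepsilon,\delta\in(0,1)$. There exist $C_1,C_2>0$ with the following property. Let $u^*\in\cU(k)$, assume \eqref{eq:par}, and suppose that
\[
K\ge C_2k,\qquad T\ge C_2K^d,\qquad \bar\eta_t=C_1Z/T\quad\text{for all }t.
\]
Then, with probability at least $1-\delta$ over initialization and sampling,
\[
\max_{t\le T}L(\theta_t)\le L(\theta_0)+1,\qquad
\min_{t\le T}\Bigl(\|\cL u_{\theta_t}-f\|_{L^1}+\|u_{\theta_t}-u^*\|_{L^2}\Bigr)\le\varepsilon .
\]
\end{theorem}

\begin{proof}[Proof sketch]
Appendix~\ref{app:const} contains the full proof. While the PDE residual is not small in $L^1$, sampling noise forces the second-moment estimate of a neuron to be at least of order $|w|^{2p}/m$. Adam then tracks a noise-free gradient method in a changing metric, with an error of order $(K^d/T)^{1/2}$. The descent of that method makes the gradient small at most late iterations. By \eqref{eq:stab} and compactness, the solution error is small at those iterations. If the residual stayed large at all of them, the metric would remain nondegenerate. The loss would then fall by a definite amount on many dyadic time intervals, which is impossible.
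\end{proof}

\paragraph{Discussion.}
The interior part of the tangent kernel has a symbol of size $|w|^{2p}\mu(w)$. Adam divides it by $|w|^p$, so it behaves as if the order of the operator were halved. For $\gamma=p$, the resulting symbol is flat. The entries of the preconditioner differ by factors of order $K^p$, so this regime is far from the damped one of~\cite{gao}.

The choice $1-\beta_2\asymp1/T$ is customary in finite-horizon analyses~\cite{defossez}. At fixed accuracy it reads $1-\beta_2\lesssim K^{-d}$, which the conditions of~\cite{gao} also imply for $K^d$ fixed points and a bounded batch size. Our constants $C_1,C_2$ grow at least exponentially in $1/\varepsilon$, and the theorem does not identify the best iterate. The next result addresses both points.

\subsection{Convergence with Warm-Up}

We now use a smaller stepsize during an arbitrary fixed fraction of the run.

\begin{theorem}[Warm-up]\label{thm:warm}
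Fix $c_0>0$, $b\ge1$, $\beta_1\in[0,1)$ and $\vartheta,\delta\in(0,1)$. There exist $c,\varepsilon_0,C>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $u^*\in\cU(k)$ and $K\ge k/\sqrt\varepsilon$. Set
\[
T=\Bigl\lceil\frac{K^{d+(p-\gamma)_+}}{\varepsilon}\Bigr\rceil,\qquad
T_0=\lceil\vartheta T\rceil,\qquad
\bar\eta_t=\begin{cases}cZK^{-(p-\gamma)_+}/T,&t<T_0,\\ cZK^{\gamma-d-p},&t\ge T_0,\end{cases}
\]
and assume \eqref{eq:par}. Then, with probability at least $1-\delta$,
\[
\frac1{T-T_0}\sum_{t=T_0}^{T-1}L(\theta_t)\le C\varepsilon,\qquad
\max_{t\le T}L(\theta_t)\le CK^{|p-\gamma|}.
\]
By \eqref{eq:stab}, the first bound also holds for $\|u_{\theta_t}-u^*\|^2_{H^{s_0}}$.
\end{theorem}

\begin{proof}[Proof sketch]
Appendix~\ref{app:warm} contains the full proof. We measure the distance to a network that approximates $u^*$, using the current metric of Adam. An exact identity accounts for momentum. Each step lowers the distance in proportion to the sampled loss, and also enlarges the metric in proportion to the sampled loss. After the warm-up, the first effect dominates. The argument is pathwise, so the correlation between gradient and preconditioner causes no error.
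\end{proof}

\paragraph{Discussion.}
The ratio of the two stepsizes is about $\varepsilon K^{-|p-\gamma|}$, which is independent of $K$ when $\gamma=p$. The proof uses the changing metric of AdaGrad~\cite{adagrad}, the treatment of momentum in~\cite{alacaoglu}, and the self-bounding property of smooth losses~\cite{srebro}. The first two of these analyses assume a bounded feasible set. Here the iterates are unconstrained, and the lower bound on the second moments takes the place of that assumption.

\section{Lower Bounds for Multiscale PINNs}

\subsection{Lower Bound for Arbitrary Methods}

At fixed accuracy we may take $K\asymp k$. Theorem~\ref{thm:const}, and Theorem~\ref{thm:warm} with $\gamma\ge p$, then use $O(k^d)$ points. The classical bump construction~\cite{novak} shows that this cannot be improved.

\begin{proposition}[Optimality]\label{prop:info}
There exists $c>0$ such that the following holds for $c_0\le c$ and $k\ge1/c$. Consider any randomized method that knows $\varphi$, evaluates $f$ at no more than $ck^d$ adaptively chosen points, and returns a function $u$. For some smooth $u^*\in\cU(k)$, the event $\|\cL u-f\|_{L^1}\le c$ has probability at most $\exp(-ck^d)$.
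\end{proposition}

The proof is in Appendix~\ref{app:info}. Since the probability is exponentially small, the bound also applies to the best of polynomially many iterates.

\subsection{Lower Bound for SGD with Momentum}

With the same network, initialization and sampling, consider
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-h_t\nabla\widehat L_t(\theta_t)+\beta(\theta_t-\theta_{t-1}),\qquad\theta_{-1}=\theta_0 .
\end{equation}

\begin{theorem}[SGD with momentum]\label{thm:sgd}
Fix $B\ge1$ and $u^*\in H^p(\Omega)$ with $f\ne0$. There exist $c,C>0$ with the following property. Let $K\ge C$, $b,T,H\ge1$, $\beta\in[0,1)$ and $m\ge(KTH)^{C_{\rm w}}$. Let $h_t\in[0,H]$ be any deterministic stepsizes. If
\begin{equation}\label{eq:budget}
bT\le c\max\bigl\{K^{d+p-\gamma/2},\ (1-\beta)K^{d+2p-\gamma}\bigr\},
\end{equation}
then, with probability at least $c$, either $\max_{t\le T}L(\theta_t)>B$, or
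\[
\|\cL u_{\theta_t}-f\|_{L^1}\ge c\quad\text{and}\quad\|u_{\theta_t}-u^*\|_{L^2}\ge c\qquad\text{for all }t\le T.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Appendix~\ref{app:sgd} contains the full proof. A smooth component of the solution moves only if the stepsizes, weighted by their influence through momentum, have a large sum. Under \eqref{eq:budget}, some short time window then carries large steps. Each interior point sampled in that window adds a spike of width $1/K$ to the residual. There are too few spikes for their noise to average out. Burkholder's inequality turns this into a lower bound on the probability that the loss exceeds $B$.
\end{proof}

\paragraph{Discussion.}
For $\gamma=p$, Theorems~\ref{thm:const} and~\ref{thm:sgd} use the same success criterion: a bounded loss and one accurate iterate, with high probability. They give the polynomial separation shown in Table~\ref{tab}. For $\gamma\ne p$ the comparison is slightly weaker. Theorem~\ref{thm:warm} then bounds the average loss of Adam by a constant, but not its maximum.

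Kidambi et al.~\cite{kidambi} constructed least-squares problems on which stochastic heavy ball with constant parameters does not accelerate. Theorem~\ref{thm:sgd} allows arbitrary schedules and applies to every nonzero source. It does not cover data-dependent stepsizes or the accelerated method of~\cite{jain}. It also compares the optimizers on one network. SGD can be improved by adapting the features to the operator by hand, as in~\cite{deryck,molina}, whereas Adam obtains its scaling from the sampled gradients.

\begin{table}[t]
\centering\small
\begin{tabular}{lccc}
\toprule
Method & Collocation points & $d=2$ & $d=3$\\
\midrule
Any method (Proposition~\ref{prop:info}) & $\Omega(K^d)$ & $K^2$ & $K^3$\\
Adam, constant stepsize, $\gamma=p$ (Theorem~\ref{thm:const}) & $O(K^d)$ & $K^2$ & $K^3$\\
Adam, warm-up (Theorem~\ref{thm:warm}) & $O(K^{d+(p-\gamma)_+})$ & $K^2$ & $K^3$\\
SGD, any momentum (Theorem~\ref{thm:sgd}) & $\Omega(K^{d+p-\gamma/2})$ & $K^3$ & $K^4$\\
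SGD, fixed momentum (Theorem~\ref{thm:sgd}) & $\Omega(K^{d+2p-\gamma})$ & $K^4$ & $K^5$\\
\bottomrule
\end{tabular}
\caption{Number of collocation points at fixed accuracy, with $K\asymp k$. The last two columns refer to the Poisson equation with $\gamma=2$.}
\label{tab}
\end{table}

\section{Conclusion}

We have shown that Adam halves the order of the operator in the tangent kernel of a multiscale PINN. For natural frequency distributions, it consequently solves elliptic problems from an optimal number of collocation points. SGD needs polynomially more, even with tuned momentum.

Several questions remain. Our optimality concerns samples rather than arithmetic cost, and we have not optimized the width. The analysis uses cosine neurons, zero initial output weights and the kernel regime, and deeper networks would need new arguments. We also do not know whether $\beta_2$ can be independent of $K$, or whether a constant stepsize attains a polynomial rate in $\varepsilon$.

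\appendix

\section{Auxiliary Lemmas}

Define
\[
M=\frac{K^{d+p-\gamma}}Z,\qquad\lambda=\frac{K^{(p-\gamma)_+}}Z,\qquad
\Lambda=\frac{K^{2p-\gamma}}Z,\qquad D^2=ZK^{(\gamma-p)_+}.
\]
We have $1\lesssim Z\lesssim K^d$ and
\begin{equation}\label{eq:mom}
\int|w|^p\mu\asymp M,\qquad\int|w|^{2p}\mu\asymp\Lambda K^d,\qquad
|w|^p\mu\lesssim\lambda,\qquad|w|^{2p}\mu\le\Lambda .
\end{equation}
On $\R^m$ we use $\ip\xi{\xi'}=m^{-1}\sum_r\xi_r\xi_r'$, and $\|\xi\|_Q^2=\ip\xi{Q\xi}$ for a positive vector $Q$. Let $\phi_r(x)=\cos(w_r\cdot x+\psi_r)$ and $W_r=|w_r|^p\ge1$, both at their \emph{initial} values. Then $|\cA\phi_r|\lesssim W_r$ pointwise. The linearized network is described by
\[
\tilde u_\xi=\frac1m\sum_r\xi_r\phi_r,\qquad J\xi=\cA\tilde u_\xi,\qquad
(J^*R)_r=\ip R{\cA\phi_r},\qquad R(\xi)=J\xi-\cA u^* .
\]
Let $\xi_t$ be $\sqrt m$ times the vector of output weights at iteration $t$. Put $R_t=R(\xi_t)$ and $G_t=J^*R_t$. Let $\cF_t$ be generated by the initialization and the batches before iteration $t$, and let $\E_t$ be the corresponding conditional expectation.

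We write $\ip\cdot\cdot_{(t)}$ and $\|\cdot\|_{(t)}$ for the inner product and seminorm of $\cH$ evaluated on batch $t$. Let $g_t=\sqrt m\,\nabla_a\widehat L_t(\theta_t)$ and $\tilde g_{t,r}=\ip{R_t}{\cA\phi_r}_{(t)}$. Then $\E_t\tilde g_t=G_t$ and $\E_t\|R_t\|_{(t)}^2=\|R_t\|^2$.

\begin{lemma}[Burkholder's inequality~\cite{burkholder}]\label{lem:burk}
If $d_1,\dots,d_n$ are martingale differences with values in a Hilbert space, then
\[
\Bigl\|\sum_id_i\Bigr\|_{L^{3/2}(\PP)}\ge\frac12\Bigl\|\Bigl(\sum_i\|d_i\|^2\Bigr)^{1/2}\Bigr\|_{L^{3/2}(\PP)} .
\]
By Jensen's inequality, the right side is at least $\frac12(\sum_i(\E\|d_i\|)^2)^{1/2}$.
\end{lemma}

\begin{lemma}[Band-limited approximation]\label{lem:band}
For $u\in H^{p+1}(\Omega)$ there is a real function $U(x)=\int\widehat U(w)e^{iw\cdot x}dw$, with $\widehat U$ supported in $K_0\le|w|\le K$, such that
\[
\|\widehat U\|_\infty^2+\int|w|^{2p}|\widehat U|^2\lesssim\|u\|^2_{H^p},\qquad
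\|U-u\|_{H^p(\Omega)}\lesssim\|u\|_{H^{p+1}}/K .
\]
\end{lemma}

\begin{proof}
Stein's extension operator~\cite[Chapter VI]{stein} is bounded on both $H^p$ and $H^{p+1}$. After a cutoff, it gives an extension $V$ of $u$ supported in a fixed ball. Let $\Pi$ be the Fourier projection onto $|w|\le K_0$. Take $\chi\in C_c^\infty(\R^d)$ with $0\le\chi\le1$ and $\chi=1$ on $\Omega$.

The operator $\Pi\chi\Pi$ is compact and positive semidefinite, with norm at most one. An eigenfunction with eigenvalue one would be both band-limited and compactly supported, hence zero. So the norm is less than one.

Put $V_0=(I-\Pi\chi\Pi)^{-1}\Pi V$. Since $\Pi V_0=V_0$, each Sobolev norm of $V_0$ is $\lesssim\|V\|_{L^2}$. The function $V_1=V-(1-\chi)V_0$ equals $u$ on $\Omega$ and satisfies $\Pi V_1=0$. For $|w|>K_0$, its Fourier transform is that of the compactly supported function $V+\chi V_0$, and is therefore $\lesssim\|u\|_{H^p}$. Truncating $V_1$ to $|w|\le K$ gives $U$.
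\end{proof}

\begin{lemma}[Initialization]\label{lem:init}
Let $u\in H^{p+1}(\Omega)$ and $\chi\in C_c^\infty(\Omega)$. Each of the following fails with probability $\lesssim K^C/m$, where $C$ depends only on $d$ and $p$.
\begin{enumerate}
\item[(i)] $\ip W1\lesssim M$. Moreover, $\|J\xi\|\lesssim\sqrt\lambda\|\xi\|_W$ and $\|J^*R\|_{1/W}\lesssim\sqrt\lambda\|R\|$ for all $\xi$ and $R$.
\item[(ii)] Some $\xi^u$ satisfies $\|\xi^u\|_W\lesssim D\|u\|_{H^p}$ and $\|J\xi^u-\cA u\|\lesssim\|u\|_{H^{p+1}}/K$.
\item[(iii)] $\|J\|^2\lesssim\Lambda$ and $\ip WW\lesssim\Lambda K^d$. For all $x\in\Omega$, the element $\Psi_x=J(\cL\phi_r(x))_r$ satisfies $\|\Psi_x\|\asymp\Lambda K^{d/2}$.
\item[(iv)] $m^{-1}\sum_rW_r|\ip\chi{\cL\phi_r}|\le C_\chi/Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Normalize $\|u\|_{H^p}=\|\chi\|_{L^2}=1$. Each quantity below is an average of $m$ independent, identically distributed elements of a Hilbert space, bounded by a power of $K$. For operators we use the Hilbert--Schmidt norm. By Chebyshev's inequality, each average lies within any prescribed power of $1/K$ of its mean, with the stated probability. It thus suffices to bound the means. For $\ip W1$ and $\ip WW$, use \eqref{eq:mom}.

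For $R\in\cH$, the functional $V\mapsto\ip R{\cA V}$ is a compactly supported element of $H^{-p}(\R^d)$, with norm $\lesssim\|R\|$. Hence $\widehat F(w)=\ip R{\cA e^{iw\cdot x}}$ satisfies $\int_{|w|\ge K_0}|w|^{-2p}|\widehat F|^2\lesssim\|R\|^2$. Averaging $\ip R{\cA\phi_r}^2$ over the phase gives $|\widehat F(w_r)|^2/2$. By \eqref{eq:mom}, the means of $JW^{-1}J^*$ and $JJ^*$ have norms $\lesssim\lambda$ and $\lesssim\Lambda$, respectively. This proves (i) and the upper bounds in (iii).

For (ii), we use importance sampling as in~\cite{rr}. With $U$ from Lemma~\ref{lem:band}, put
\[
\xi^u_r=2\operatorname{Re}\bigl(\widehat U(w_r)e^{-i\psi_r}\bigr)/\mu(w_r).
\]
Then $\E[\xi_r^u\phi_r]=U$ and $\E[W_r(\xi_r^u)^2]=2Z\int|w|^{p+\gamma}|\widehat U|^2\lesssim D^2$.

The interior component of $\Psi_x$ at $x'$ is $m^{-1}\sum_r\cL\phi_r(x)\cL\phi_r(x')$. We regard it as an element of $H^{d+1}(\Omega\times\Omega)$, which embeds in the bounded continuous functions. Its mean is
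\[
\frac12\int q(x,w)q(x',w)\cos(w\cdot(x-x'))\,\mu(w)\,dw\gtrsim\Lambda K^d\qquad\text{if }|x-x'|\le1/K .
\]
Since $\Omega$ is Lipschitz, these points $x'$ have measure $\gtrsim K^{-d}$. This gives the lower bound in (iii).

Finally, $\ip\chi{\cL\phi_r}=\ip{\cL^*\chi}{\phi_r}$ decays faster than every power of $|w_r|$, and $\mu\le1/Z$. This gives (iv).
\end{proof}

\begin{lemma}[Linearization]\label{lem:lin}
Let $N\ge1$ and $\varsigma=K^pN^2/\sqrt m\le1$. Suppose that, at iteration $t$, $\|\xi_t\|_\infty\le N$ and each $(w_r,\psi_r)$ is within $N/\sqrt m$ of its initial value. With $y_t=\|R_t\|_{(t)}+\varsigma$, we have
\[
\|u_{\theta_t}-\tilde u_{\xi_t}\|_{C^p(\overline\Omega)}\lesssim\varsigma,\qquad
|g_t|\lesssim y_tW,\qquad|g_t-\tilde g_t|\lesssim\varsigma(1+y_t)W .
\]
\end{lemma}

\begin{proof}
Let $\phi_r^t$ be the current neuron. By the mean value theorem, $\|\phi_r^t-\phi_r\|_{C^p}\lesssim K^pN/\sqrt m$. This gives the first bound. The others follow from $g_{t,r}=\ip{\cA(u_{\theta_t}-u^*)}{\cA\phi_r^t}_{(t)}$, the bound $|\cA\phi_r^t|\lesssim W_r$, and the Cauchy--Schwarz inequality.
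\end{proof}

\section{Proof of Theorem~\ref{thm:const}}\label{app:const}

The following conventions, and the three lemmas below, apply to every $\gamma$. They are also used in Appendix~\ref{app:warm}.

In both theorems, $K$ and $T$ may be assumed large. We condition on an initialization satisfying Lemma~\ref{lem:init}(i)--(ii) for $u^*$, and write $\xi^*=\xi^{u^*}$ and $R^*=R(\xi^*)$. Then
\begin{equation}\label{eq:comp}
\|\xi^*\|_W\lesssim D,\qquad\|R^*\|\lesssim k/K .
\end{equation}
Let $B_0$ be a constant with $B_0\ge\|\cA u^*\|+2$ whenever $\|u^*\|_{H^p}\le1$. We discard a bounded number of events of probability at most $\delta$, and rescale $\delta$ at the end.

\subsection{Key Lemmas}

Since $\beta_2^T\ge1/4$, the vector $\widehat v_t$ is an average of squared gradients with weights between $1/(4(t+1))$ and $4/(t+1)$. The vector $\widehat s_t$ is a convex combination of the same gradients. Thus, in every coordinate of $\theta$,
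\begin{equation}\label{eq:sup}
|\widehat s_t|\le2\sqrt{t+1}\,\sqrt{\widehat v_t}.
\end{equation}
All our stepsizes satisfy $\bar\eta_t\le Z$. Hence Lemma~\ref{lem:lin} applies surely for all $t\le T$, with $N\lesssim K^dT^{3/2}$. By the choice of $C_{\rm w}$, the error $\varsigma$ is smaller than any prescribed power of $1/(KT)$.

From now on, $s_t$ and $\widehat v_t$ denote the moment estimates formed from the rescaled gradients $g_t$. The output weights in \eqref{eq:adam} then obey
\begin{equation}\label{eq:P}
\xi_{t+1}=\xi_t-\bar\eta_tP_ts_t,\qquad
\frac1{P_t}=(1-\beta_1^{t+1})\bigl(\sqrt{\widehat v_t}+\damp\bigr),\qquad
\widehat v_t\asymp\frac1{t+1}\sum_{i\le t}g_i^2 .
\end{equation}
Let $t_0=\lceil T^{1/3}\rceil$. For $\zeta\in(0,1)$, call iteration $t$ \emph{$\zeta$-active} if $\rho=\cL u_{\theta_t}-f$ satisfies $\|\rho\|_{L^1}\ge\zeta$ and $\|\rho\|_{L^2}\le1/\zeta$.

\begin{lemma}[Lower bound on the second moments]\label{lem:active}
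For each $\zeta$ there is $c_\zeta>0$ such that the following holds with probability tending to one as $T\to\infty$. For every $t\in[t_0,T]$ preceded by at least $t/8$ iterations that are $\zeta$-active,
\[
\sum_{i<t}g_i^2\ge c_\zeta\,t\,W^2 .
\]
\end{lemma}

\begin{proof}
Fix an active iteration $i$ and a neuron $r$, with current parameters $(w,\psi)$. Then $|w|\ge2\pi/r_\Omega$. For $x$ uniform in $\Omega$, the variable $w\cdot x/|w|$ has a bounded density supported on a bounded interval. This density is bounded below on an interval of length $r_\Omega$, which contains a full period of the neuron. Consequently,
\begin{equation}\label{eq:cos}
\PP\bigl(|\cos(w\cdot x+\psi)|\le s\bigr)\asymp s,\qquad0<s\le1 .
\end{equation}

Condition on $\cF_i$ and on all points of the batch except one interior point $x$. Then $b\,g_{i,r}$ equals a constant plus $X=\rho(x)\cL\phi_r^i(x)$, and
\[
|X|\asymp W_r|\rho(x)|\,|\cos(w\cdot x+\psi)| .
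\]
The Paley--Zygmund inequality gives $\PP(|\rho|\ge\zeta/2)\ge\zeta^4/4$. Together with \eqref{eq:cos}, this shows that $|X|\ge c\zeta^5W_r$ with probability at least $\zeta^4/8$.

On the other hand, \eqref{eq:cos} and Chebyshev's inequality show that $|\rho|\lesssim1/(\zeta\sqrt s)$ on half of the set where $|\cos|\le s$. There $|X|\lesssim\sqrt s\,W_r/\zeta$. For $s$ small in terms of $\zeta$, we obtain $|X|\le c\zeta^5W_r/2$ with probability $\gtrsim s$.

These two ranges of $X$ are $c\zeta^5W_r/2$ apart. Any constant is therefore at distance at least $c\zeta^5W_r/4$ from one of them. It follows that, for some $\zeta'>0$,
\[
\PP\bigl(|g_{i,r}|\ge\zeta'W_r\mid\cF_i\bigr)\ge\zeta'\qquad\text{at every active iteration.}
\]

By the Azuma--Hoeffding inequality, the number of $i<t$ with $|g_{i,r}|\ge\zeta'W_r$ is at least its compensator minus $\zeta't/16$. This holds for all $r$ and $t\in[t_0,T]$, except with probability $mT\exp(-\zeta'^2t_0/512)$, which tends to zero by \eqref{eq:par}. Take $c_\zeta=\zeta'^3/16$.
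\end{proof}

\begin{lemma}[Tracking a noise-free iteration]\label{lem:track}
Suppose that $\bar\eta_t=\bar\eta$ for $t<T_1\le T$. Define $z_t=0$ for $t\le t_0$, and $z_{t+1}=z_t-\bar\eta P_{t-1}G_t$ for $t\ge t_0$. Given $\Gamma\ge1$, let $\tau$ be the first $t$ at which one of the following occurs: $t=T_1$; $\|R_t\|>B_0$; or $t\ge t_0$ and $P_{t-1}\le\Gamma/W$ fails. Then
\[
\E\max_{t\le\tau}\|\xi_t-z_t\|_W\lesssim\Gamma^2\bar\eta\sqrt{TM}.
\]
\end{lemma}

\begin{proof}
We use $\|\cdot\|_W\lesssim\sqrt M\|\cdot\|_\infty$. By \eqref{eq:sup}, $\|\xi_t\|_\infty\le2\bar\eta t_0^{3/2}\lesssim\bar\eta\sqrt T$ for $t\le t_0$, and $\|P_ts_t\|_\infty\lesssim\sqrt T$ for all $t$. The recursion for $s_i$ gives
\[
P_is_i=P_{i-1}g_i-\frac{\beta_1}{1-\beta_1}(P_is_i-P_{i-1}s_{i-1})+\frac{(P_i-P_{i-1})s_i}{1-\beta_1}.
\]
Sum over $t_0\le i<t\le\tau$. The middle term telescopes and is $O(\sqrt T)$ in the maximum norm.

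For the last term, write $\widehat v_i=(1-\pi_i)\widehat v_{i-1}+\pi_ig_i^2$ with $\pi_i\le4/i$. Since $\beta_1^i\lesssim1/i$, we obtain
\[
P_i\lesssim P_{i-1},\qquad
\Bigl|\frac1{P_i}-\frac1{P_{i-1}}\Bigr|\lesssim\frac1{iP_{i-1}}+\frac{|g_i|}{\sqrt i}.
\]
For $t_0\le i<\tau$, Lemma~\ref{lem:lin} now yields
\[
\|(P_i-P_{i-1})s_i\|_\infty\lesssim\frac{\Gamma^2(1+y_i)}{\sqrt i}\sum_{j\le i}\beta_1^{i-j}y_j .
\]
We have $\E[y_j^2\mathbf 1_{j<\tau}]\lesssim1$. By the Cauchy--Schwarz inequality, the expected sum of these terms is $\lesssim\Gamma^2\sqrt T$.

It remains to replace $g_i$ by $G_i$ in the first term. Replacing $g_i$ by $\tilde g_i$ costs $\lesssim\Gamma T\varsigma\le\Gamma$ in expected maximum norm. The vectors $\mathbf 1_{i<\tau}P_{i-1}(\tilde g_i-G_i)$ are martingale differences whose squared $W$-norms have mean $\lesssim\Gamma^2M$. Doob's inequality bounds the expected maximum of their partial sums by $C\Gamma\sqrt{TM}$.
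\end{proof}

\begin{lemma}[Initial phase]\label{lem:start}
There is $c_1>0$ with the following property. Suppose that $t_0\le T_0\le T$, that $\bar\eta_t=\bar\eta$ for $t<T_0$, and that
\[
\bar\eta\lambda T_0\le c_1,\qquad\bar\eta\sqrt{\lambda TM}\le c_1 .
\]
Then, with probability at least $1-2\delta$, we have $\|\xi_t\|_W\le\lambda^{-1/2}$ and $\|R_t\|\le B_0$ for all $t\le T_0$, and
\begin{equation}\label{eq:Pup}
\widehat v_{t-1}\gtrsim\min\{1,T_0/t\}\,W^2,\qquad t_0\le t\le T .
\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta_0=\min\{c_0/2,1/(B_0+1)\}$, and work on the event of Lemma~\ref{lem:active} for $\zeta_0$. By \eqref{eq:P}, the conclusion of that lemma implies $P_{t-1}\le\Gamma_0/W$ for a constant $\Gamma_0\ge1$.

Apply Lemma~\ref{lem:track} with $\Gamma=\Gamma_0$ and $T_1=T_0$. For $t\le\tau$, Lemma~\ref{lem:init}(i) gives $\|z_t\|_W\lesssim\bar\eta T_0\sqrt\lambda$. By Markov's inequality, with probability at least $1-\delta$,
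\[
\|R_t-R_0\|\lesssim\sqrt\lambda\|\xi_t\|_W\lesssim c_1/\delta\qquad\text{for all }t\le\tau .
\]
For small $c_1$, every $t\le\tau$ is therefore $\zeta_0$-active and satisfies the first two claimed bounds. The second and third stopping criteria cannot hold at $\tau$, so $\tau=T_0$. Hence $\sum_{i<t}g_i^2\gtrsim tW^2$ for $t_0\le t\le T_0$. This and \eqref{eq:P} give \eqref{eq:Pup}.
\end{proof}

\subsection{Completion of the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Here $\lambda=1/Z$, $\lambda D^2=1$ and $M/\lambda=K^d$. Let $n$ be an integer, to be chosen in terms of the fixed parameters. Put $C_1=c_12^n$ and $T_0=\lfloor2^{-n}T\rfloor$. Implied constants below do not depend on $n$. We write $o(1)$ for a quantity that tends to zero as $C_2\to\infty$ with $n$ fixed. Then
\[
c_1/2\le\bar\eta\lambda T_0\le c_1,\qquad\bar\eta\sqrt{\lambda TM}=C_1\sqrt{K^d/T}=o(1).
\]

\paragraph{Descent.}
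Lemma~\ref{lem:start} gives
\begin{equation}\label{eq:Pt}
P_{t-1}\lesssim\bigl(1+\sqrt{t/T_0}\bigr)/W,\qquad t_0\le t\le T .
\end{equation}
Apply Lemma~\ref{lem:track} with $T_1=T$ and $\Gamma=\Gamma_n:=C2^{n/2}$. With probability at least $1-\delta$, we have $\sqrt\lambda\|\xi_t-z_t\|_W=o(1)$, and hence $\|R_t-R(z_t)\|=o(1)$, for all $t\le\tau$.

For $t_0\le t<\tau$, we have $\|JP_{t-1}G_t\|\lesssim\lambda\Gamma_n$. Expanding the square and using $\bar\eta\lambda=C_1/T$ gives
\[
\tfrac12\|R(z_{t+1})\|^2\le\tfrac12\|R(z_t)\|^2-\bar\eta\|G_t\|_{P_{t-1}}^2+o(1)/T .
\]
Thus $\|R_t\|\le\|R_0\|+o(1)$ for $t\le\tau$. Together with \eqref{eq:Pt}, this forces $\tau=T$. By Lemma~\ref{lem:lin}, it also proves the bound on $\max_tL(\theta_t)$. Moreover,
\begin{equation}\label{eq:diss}
\bar\eta\sum_{t=t_0}^{T-1}\|G_t\|_{P_{t-1}}^2\lesssim1 .
\end{equation}

\paragraph{Dyadic intervals.}
For $1\le j\le n$, let $I_j$ be the set of integers in $[2^{j-1}T_0,2^jT_0)$. Define
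\[
\Delta_j=\bar\eta\sum_{t\in I_j}\|G_t\|_{P_{t-1}}^2,\qquad
\Xi_j^2=1+\frac1{2^jT_0}\sum_{t<2^jT_0}y_t^2\,\mathbf 1\{\|R_t\|\le B_0\},\qquad
\mathfrak g_t=\frac{\|G_t\|_{1/W}}{\sqrt\lambda}.
\]
Since $\E\,\Xi_j\lesssim1$, Markov's inequality gives $\sum_j\Xi_j/j^2\lesssim1$ and $\sum_j\Xi_j\lesssim n$, with probability at least $1-\delta$. On our event all the indicators equal one. By \eqref{eq:P}, $P_{t-1}\gtrsim1/(\Xi_jW)$ for $t\in I_j$. Since $\bar\eta\lambda|I_j|\asymp2^j$,
\begin{equation}\label{eq:block}
\frac1{|I_j|}\sum_{t\in I_j}\mathfrak g_t^2\lesssim2^{-j}\Xi_j\Delta_j\lesssim j^22^{-j}.
\end{equation}

\paragraph{The solution error.}
Let $\cH_0$ be the closure of $\cA C^\infty(\overline\Omega)$ in $\cH$. By \eqref{eq:stab} and Rellich's theorem, the map $\cA u\mapsto u$ extends to a compact operator $S:\cH_0\to L^2(\Omega)$. Choose an orthonormal basis $(\cA u^i)$ of $\cH_0$ with smooth $u^i$. By compactness, there is $N_\varepsilon$ such that
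\[
\|SR\|_{L^2}\le\frac{\varepsilon}{4B_0}\|R\|+\|S\|\sum_{i\le N_\varepsilon}|\ip R{\cA u^i}|,\qquad R\in\cH_0 .
\]
These finitely many functions $u^i$ are deterministic, so we may include Lemma~\ref{lem:init}(ii) for each of them in the initialization event. Since $\lambda D^2=1$,
\[
|\ip{R_t}{\cA u^i}|\le|\ip{G_t}{\xi^{u^i}}|+o(1)\lesssim\|u^i\|_{H^p}\,\mathfrak g_t+o(1).
\]
We also have $SR_t=\tilde u_{\xi_t}-u^*$. By \eqref{eq:block}, there is therefore $j_0$, independent of $n$, such that
\begin{equation}\label{eq:half}
\|u_{\theta_t}-u^*\|_{L^2}\le\varepsilon/2\quad\text{for at least half of the }t\in I_j,\qquad j_0\le j\le n .
\end{equation}

\paragraph{The PDE residual.}
Suppose that no iterate has the claimed accuracy. At the iterations in \eqref{eq:half}, we then have $\|\cL u_{\theta_t}-f\|_{L^1}>\varepsilon/2$. These iterations are $\zeta$-active for $\zeta=\min\{\varepsilon/2,\zeta_0\}$. Each $t\in I_j$ with $j>j_0$ is preceded by at least $|I_{j-1}|/2\ge t/8$ of them.

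Use Lemma~\ref{lem:active} for those $t$, and \eqref{eq:Pt} for $t<2^{j_0}T_0$. We obtain $P_{t-1}\le\Gamma/W$ for all $t_0\le t<2^nT_0$, now with $\Gamma\ge1$ \emph{independent of $n$}. For $t\in I_j$, the Cauchy--Schwarz inequality and \eqref{eq:diss} give
\[
\|z_t\|_W\le\sqrt\Gamma\,\bar\eta\sum_{t_0\le i<t}\|G_i\|_{P_{i-1}}\lesssim\sqrt{\Gamma\bar\eta t}\lesssim\sqrt{\Gamma2^j/\lambda}.
\]
By \eqref{eq:comp} and the tracking bound, the same estimate holds for $\|\xi_t-\xi^*\|_W$. Hence
\[
\|R_t\|^2=\ip{G_t}{\xi_t-\xi^*}+\ip{R_t}{R^*}\lesssim\sqrt{\Gamma2^j}\,\mathfrak g_t+o(1).
\]
For $j\ge j_0$, the average of the left side over $I_j$ is at least $\varepsilon^2/10$. By \eqref{eq:block}, $\varepsilon^2\lesssim\sqrt{\Gamma\Xi_j\Delta_j}$. Summing over $j$ yields
\[
(n-j_0)\varepsilon^2\lesssim\sqrt\Gamma\Bigl(\sum_j\Xi_j\Bigr)^{1/2}\Bigl(\sum_j\Delta_j\Bigr)^{1/2}\lesssim\sqrt{\Gamma n}.
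\]
This is false for large $n$. We fix such an $n$ and then take $C_2$ large.
\end{proof}

\section{Proof of Theorem~\ref{thm:warm}}\label{app:warm}

Write $\eta=c/M$ for the second stepsize, and put $e_t=\xi_t-\xi^*$, $Q_t=1/P_t$ and $V_t=\|e_t\|_{Q_{t-1}}^2$.

\subsection{Key Lemma}

\begin{lemma}[Energy identity]\label{lem:energy}
Let $\Phi_t=V_t-\frac{2\eta\beta_1}{1-\beta_1}\ip{s_{t-1}}{e_t}$. For $t\ge T_0$,
\begin{gather*}
\Phi_{t+1}-\Phi_t=\ip{e_t}{(Q_t-Q_{t-1})e_t}-2\eta\ip{g_t}{e_t}+\frac{1+\beta_1}{1-\beta_1}\eta^2\|s_t\|_{P_t}^2,\\
|\Phi_t-V_t|\le\tfrac12V_t+C\eta^2\|s_{t-1}\|_{P_{t-1}}^2 .
\end{gather*}
\end{lemma}

\begin{proof}
Substituting $e_{t+1}=e_t-\eta P_ts_t$ gives
\[
\Phi_{t+1}=\|e_t\|_{Q_t}^2-\frac{2\eta}{1-\beta_1}\ip{s_t}{e_t}+\frac{1+\beta_1}{1-\beta_1}\eta^2\|s_t\|_{P_t}^2 .
\]
The identity follows from $s_t=\beta_1s_{t-1}+(1-\beta_1)g_t$. The second claim is Young's inequality.
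\end{proof}

\subsection{Completion of the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:warm}]
We have $T=\lceil MD^2/\varepsilon\rceil$, $MD^2\ge1$ and $\lambda D^2=K^{|p-\gamma|}\ge1$. In particular, $T\ge M/\lambda$.

\paragraph{The warm-up.}
The first stepsize is $c/(\lambda T)$, so Lemma~\ref{lem:start} applies if $c\le c_1$. Together with Markov's inequality, it shows that with probability at least $1-3\delta$,
\[
\|e_{T_0}\|_W\lesssim D,\qquad
\sum_{i<T_0}g_i^2\gtrsim TW^2,\qquad
\sum_{i<T_0}y_i^2\lesssim T,\qquad
\sum_{i<T_0}\beta_1^{T_0-1-i}y_i^2\lesssim1,
\]
and $\|R_t\|\le B_0$ for $t\le T_0$. This event belongs to $\cF_{T_0}$. We condition on a history in it. By \eqref{eq:P}, $Q_{T_0-1}\lesssim W$, so $V_{T_0}\lesssim D^2$. Also $\widehat v_t\gtrsim W^2$ and $Q_t\gtrsim W$ for $T_0-1\le t<T$.

\paragraph{A pathwise inequality.}
For $T_0\le n\le T$, set
\[
S_n=\sum_{t=T_0}^{n-1}y_t^2,\qquad X_n=\sum_{t=T_0}^{n-1}\|R^*\|_{(t)}^2 .
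\]
We bound the three terms in Lemma~\ref{lem:energy}.

First, $\widehat v_t\le(1+Cy_t^2/T)\widehat v_{t-1}$ and $(1-\beta_1^{t+1})/(1-\beta_1^t)\le1+\beta_1^t$. Thus the first term is at most $\alpha_tV_t$, where
\[
\alpha_t=C(y_t^2/T+\beta_1^t),\qquad\sum_{t=T_0}^{n-1}\alpha_t\lesssim(S_n+1)/T .
\]

Second,
\[
2\ip{\tilde g_t}{e_t}=2\ip{R_t}{R_t-R^*}_{(t)}\ge\|R_t\|_{(t)}^2-\|R^*\|_{(t)}^2 .
\]
Since $\ip W{|e_t|}$ is bounded by a power of $KT$, Lemma~\ref{lem:lin} and the smallness of $\varsigma$ give
\[
2\ip{g_t}{e_t}\ge\tfrac14y_t^2-\|R^*\|_{(t)}^2-1/T .
\]

Third, Jensen's inequality gives $\|s_t\|_{P_t}^2\lesssim M\sum_{i\le t}\beta_1^{t-i}y_i^2$. Therefore
\[
\sum_{t=T_0-1}^{n-1}\|s_t\|_{P_t}^2\lesssim M(S_n+1).
\]

Sum the identity in Lemma~\ref{lem:energy}, and take $c=\eta M$ small enough to absorb the last bound. Since $\eta\le D^2$, we obtain
\begin{equation}\label{eq:path}
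\frac12V_n+\frac\eta8S_n\le\frac E2+\eta X_n+\sum_{t=T_0}^{n-1}\alpha_tV_t,\qquad E=C_ED^2,
\end{equation}
for any sufficiently large constant $C_E$.

\paragraph{Stopping argument.}
By \eqref{eq:comp}, $\E[\eta X_T]\lesssim\eta T\varepsilon\lesssim D^2$. Let $\tau$ be the first $n$ with $\eta X_n>E/2$. For large $C_E$, Markov's inequality gives $\PP(\tau\le T)\le\delta$.

We claim that, for $T_0\le n\le\min\{\tau,T\}$,
\begin{equation}\label{eq:ind}
\frac12V_n+\frac\eta{16}S_n\le\frac32E+\eta X_n .
\end{equation}
Suppose this holds for all earlier indices $t$. They satisfy $t<\tau$, so $V_t\le4E$. The last sum in \eqref{eq:path} is then at most $CE(S_n+1)/T$. Since $E/(\eta T)\le C_E\varepsilon/c$, this is at most $\eta S_n/16+E$ when $\varepsilon_0$ is small. This proves \eqref{eq:ind} by induction.

The event $\{t<\tau\}$ belongs to $\cF_t$. Taking expectations in \eqref{eq:ind} therefore gives
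\[
\E\sum_{t=T_0}^{T-1}\mathbf 1_{t<\tau}\|R_t\|^2\le\E S_{\min\{\tau,T\}}\lesssim D^2/\eta\lesssim\varepsilon T .
\]
Lemma~\ref{lem:lin} gives $L(\theta_t)\le\|R_t\|^2+C\varsigma^2$, and $\varsigma\le1/T\le\varepsilon$. Markov's inequality now proves the first assertion. On $\{\tau>T\}$ we have $\|e_t\|_W^2\lesssim V_t\lesssim D^2$. Hence $\|R_t\|\lesssim\|R^*\|+\sqrt\lambda D$, which proves the second.
\end{proof}

\section{Proof of Theorem~\ref{thm:sgd}}\label{app:sgd}

Constants in this appendix do not depend on $b$, $\beta$ or the stepsizes. For an integer $n\le T$, let $A_n(t)=\sum_{i=0}^{n-1-t}\beta^i$ for $t<n$, and $A_n(t)=0$ otherwise. This is the weight of step $t$ in iterate $n$. Put $\bar A=\min\{T,1/(1-\beta)\}$.

\subsection{Key Lemmas}

\begin{lemma}[Time windows]\label{lem:window}
Let $\ell\ge1$ and $j\ge0$ be integers. Put $\varpi(t)=(1-|t-j\ell|/\ell)_+$ and $\omega_t=\varpi(t)A_n(t)$. If $\|R_t\|\le B_1$ for all integers $t\le n$, then
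\[
\Bigl\|\sum_{t<n}\omega_t\bigl(R_{t+1}-(1+\beta)R_t+\beta R_{t-1}\bigr)\Bigr\|\lesssim B_1(1+\bar A/\ell).
\]
\end{lemma}

\begin{proof}
The coefficient of $R_t$ is $\omega_{t-1}-(1+\beta)\omega_t+\beta\omega_{t+1}$. At $t=n$ it lies in $[0,1]$. For $t<n$, we have
\[
A_n(t-1)=1+\beta A_n(t)=A_n(t)+\beta^{n-t},\qquad\beta A_n(t+1)=A_n(t)-1 .
\]
The coefficient therefore equals
\[
A_n(t)\bigl[\varpi(t-1)-2\varpi(t)+\varpi(t+1)\bigr]+\beta^{n-t}\bigl[\varpi(t-1)-\varpi(t)\bigr]-\bigl[\varpi(t+1)-\varpi(t)\bigr].
\]
The absolute second differences of $\varpi$ sum to $4/\ell$, and its absolute first differences sum to $2$. Finally, $A_n(t)\le\bar A+\ell$ for $t\ge-\ell$.
\end{proof}

\begin{lemma}[Anticoncentration]\label{lem:anti}
Let $X$ and $Y$ be random elements of a Hilbert space. Suppose that $X$ is $\cF$-measurable, $\E[Y\mid\cF]=0$, and $\PP(\|X+Y\|>a)\le\pi$. Then
\[
\|Y\|_{L^{3/2}(\PP)}\le2a+2(2\pi)^{1/6}\|Y\|_{L^2(\PP)} .
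\]
\end{lemma}

\begin{proof}
Let $Y'$ be a conditionally independent copy of $Y$ given $\cF$. Jensen's inequality gives $\|Y\|_{L^{3/2}}\le\|Y-Y'\|_{L^{3/2}}$. The event $\|Y-Y'\|>2a$ has probability at most $2\pi$. Apply H\"older's inequality on this event.
\end{proof}

\subsection{Completion of the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Choose $\chi\in C_c^\infty(\Omega)$ with $\ip\chi f=1$, and put $F(\xi)=\ip\chi{\cL\tilde u_\xi}$. Let $\pi_0\le1/8$ be a small constant, chosen below, and let $c\le\pi_0$. Let $\cS$ be the event that neither alternative in the theorem occurs. Suppose that $\PP(\cS)>1-\pi_0$. We will contradict \eqref{eq:budget}.

Lemma~\ref{lem:init}(iii)--(iv) holds with probability at least $1/2$. We can thus fix an initialization that satisfies it and for which the conditional probability of $\cS$ is at least $1-2\pi_0$.

\paragraph{Linearization.}
Let $\cS'$ be the part of $\cS$ on which $\widehat L_t(\theta_t)\le(KT)^2$ for all $t<T$. By Markov's inequality, $\PP(\cS\setminus\cS')\le B/(K^2T)\le\pi_0$.

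Under \eqref{eq:sgd}, a parameter moves by at most $HT^2$ times its largest gradient. On $\cS'$, as long as the hidden parameters have moved by at most one, we have $|g_t|\lesssim K^{p+1}T$. Hence $\|\xi_t\|_\infty\lesssim HT^3K^{p+1}$, and the hidden gradients are $\lesssim HT^4K^{2p+2}/m$. By induction, Lemma~\ref{lem:lin} applies for all $t\le T$, with $N$ a power of $KTH$. Thus, on $\cS'$,
\begin{equation}\label{eq:rec}
\xi_{t+1}-(1+\beta)\xi_t+\beta\xi_{t-1}=-h_t\tilde g_t+e_t,\qquad\|R_t\|\le B_1:=\sqrt{2B}+1,
\end{equation}
where $\|e_t\|_\infty$ is smaller than any prescribed power of $1/(KT)$.

For every $u$, we have $\ip\chi{\cL u}-1=\ip\chi{\cL u-f}=\ip{\cL^*\chi}{u-u^*}$. For small $c$, it follows that on $\cS'$ some $t\le T$ satisfies $F(\xi_t)>1/2$.

\paragraph{Progress requires large steps.}
Let $\mathcal T_n=\sum_{0\le t<n}A_n(t)h_t$, which is deterministic and nondecreasing in $n$. Lemma~\ref{lem:init}(iv) gives $|F(\tilde g_t)|\lesssim\|R_t\|_{(t)}/Z$. Solving \eqref{eq:rec}, we find that on $\cS'$,
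\[
\max_{n'\le n}|F(\xi_{n'})|\le\frac14+\frac CZ\sum_{0\le t<n}A_n(t)h_t\|R_t\|_{(t)}\mathbf 1\{\|R_t\|\le B_1\}.
\]
The last term has mean $\lesssim\mathcal T_n/Z$. So there is $c_2=c_2(\pi_0)>0$ such that it exceeds $1/4$ with probability at most $\pi_0$ whenever $\mathcal T_n\le c_2Z$. In particular, $\mathcal T_T>c_2Z$.

Let $n$ be the least index with $\mathcal T_n>c_2Z$. Let $\tau$ be the first $t$ with $\|R_t\|>B_1$ or $|F(\xi_t)|>1/2$. The preceding bound, applied to $n-1$, shows that
\[
\cS''=\cS'\cap\{\tau\ge n\}\quad\text{satisfies}\quad\PP(\cS'')\ge1-4\pi_0 .
\]

\paragraph{A window with large steps.}
Let $\ell=\max\{1,\lfloor c_3K^d/b\rfloor\}$, with $c_3$ a small constant. The tents in Lemma~\ref{lem:window} sum to one on $[0,n)$, and at most $T/\ell+2$ of them meet this interval. For one of them, the weights $\tilde h_t=\omega_th_t$ satisfy
\begin{equation}\label{eq:heavy}
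\tilde h:=\sum_{0\le t<n}\tilde h_t\gtrsim\frac{c_2Z}{1+T/\ell}.
\end{equation}
At most $2\ell-1$ of these weights are nonzero. Let $t_1$ be the first index with a nonzero weight, and define
\[
X=\tilde h_{t_1}JG_{t_1},\qquad
Y=\sum_t\tilde h_t\mathbf 1_{t<\tau}J(\tilde g_t-G_t),\qquad
\Sigma^2=\frac{\Lambda^2K^d}b\sum_t\tilde h_t^2 .
\]
Set $R_t=R_0$, $h_t=0$ and $e_t=0$ for $t<0$. Apply $J$ to \eqref{eq:rec} and use Lemma~\ref{lem:window}. On $\cS''$ we have $\|JG_t\|\lesssim\Lambda$, and so
\begin{equation}\label{eq:ball}
\|X+Y\|\le a:=C\bigl(1+\bar A/\ell+\Lambda\tilde h\,\mathbf 1_{\ell>1}\bigr).
\end{equation}

\paragraph{The noise in the window.}
Write $Y$ as a sum of martingale differences, one for each sampled point. Lemma~\ref{lem:init}(iii) gives $\|Y\|_{L^2(\PP)}\lesssim\Sigma$.

Let $\rho_t$ be the interior component of $R_t$. An interior point $x$ of batch $t$ contributes
\[
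\frac{\tilde h_t}b\,\mathbf 1_{t<\tau}\bigl(\rho_t(x)\Psi_x-JJ^*(\rho_t,0)\bigr).
\]
For $t<\tau$, we have $|\ip\chi{\rho_t}|\ge1/2$, so $\|\rho_t\|_{L^1}\gtrsim1$. Moreover, $\|\Psi_x\|\gtrsim\Lambda K^{d/2}$, while $\|JJ^*(\rho_t,0)\|\lesssim\Lambda$. Since $\PP(\tau\ge n)\ge1/2$, the expected norm of this contribution is $\gtrsim\tilde h_t\Lambda K^{d/2}/b$ for large $K$. Lemma~\ref{lem:burk} yields $\|Y\|_{L^{3/2}(\PP)}\gtrsim\Sigma$.

Apply Lemma~\ref{lem:anti} with $\cF=\cF_{t_1}$ and \eqref{eq:ball}. We obtain $\Sigma\lesssim a+\pi_0^{1/6}\Sigma$, with a constant independent of $\pi_0$ and $c_3$. We fix $\pi_0$ so small that $\Sigma\lesssim a$.

By the Cauchy--Schwarz inequality, $\Sigma\ge\Lambda\tilde h\sqrt{K^d/(2b\ell)}$. If $\ell>1$, the square root is at least $(2c_3)^{-1/2}$. For small $c_3$, the last term of $a$ can therefore be absorbed. With $\kappa=\Lambda Z=K^{2p-\gamma}$, inequality \eqref{eq:heavy} gives
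\[
\kappa\sqrt{\frac{K^d}{b\ell}}\lesssim\Bigl(1+\frac T\ell\Bigr)\Bigl(1+\frac{\bar A}\ell\Bigr).
\]

Let $\nu=bT/K^d$. If $\ell>1$, then $\ell\asymp K^d/b$. If $\ell=1$, then $b\gtrsim K^d$, so both $T$ and $T\sqrt{b/K^d}$ are $\lesssim\nu$. In either case,
\[
\kappa\lesssim(1+\nu)\Bigl(1+\min\Bigl\{\nu,\frac1{1-\beta}\Bigr\}\Bigr).
\]
Since $\kappa$ is large, this implies $\nu\gtrsim\max\{\sqrt\kappa,(1-\beta)\kappa\}$. For small $c$, it contradicts \eqref{eq:budget}.
\end{proof}

\section{Proof of Proposition~\ref{prop:info}}\label{app:info}

\begin{proof}
Choose $N\asymp k^d$ disjoint balls of radius $1/k$ in $\Omega$, with centers $x_i$. Let $\chi$ be smooth, compactly supported in the unit ball, and equal to $y_1^p$ for $|y|\le1/2$. For independent uniform signs $\sigma_i$, put
\[
u^*(x)=c'k^{-p}\sum_{i=1}^N\sigma_i\,\chi(k(x-x_i)).
\]
Then $\varphi=0$ and $f=\sum_i\sigma_if_i$, where the $f_i$ have disjoint supports. Ellipticity gives $\|f_i\|_{L^1}\gtrsim c'k^{-d}$. For a small constant $c'$, and then small $c_0$, we have $u^*\in\cU(k)$.

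Suppose that the method makes at most $N/2$ evaluations. Conditionally on its observations and its internal randomness, at least $N/2$ signs remain independent and uniform. On each corresponding ball, the triangle inequality shows that the $L^1$ residual is at least $\|f_i\|_{L^1}$ for one of the two signs. By Hoeffding's inequality, this happens on at least $N/8$ balls, except with probability $e^{-N/16}$. Averaging over the signs gives one $u^*$ for which the asserted bound holds.
\end{proof}

\end{document}
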